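# Convex risk minimization for heavy-tailed losses without entropy conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study risk minimization when the loss is convex in a $d$-dimensional parameter and may have heavy tails. The known sharp bounds require Lipschitz, entropy or Rademacher conditions. We show that no such condition is needed. If the losses have variance at most $v$, the least-norm minimizer of the median-of-means estimate has excess risk of the optimal order $\sqrt{v(d+\log(1/\delta))/n}$, whereas all minimizers of Catoni's estimate may fail. Our main result is local. One estimator, with no knowledge of the distribution, attains the rate that the moments of the excess loss allow for a *single* pairwise comparison at confidence level $e^{-d}\delta$. The proofs use Helly's theorem in place of chaining. As applications, we remove the logarithmic factors from the known bounds for exp-concave learning and for well-specified linear regression with arbitrary design.

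## 1. Introduction

Heavy-tailed losses arise in regression, insurance and portfolio selection, and sample averages estimate their expectations poorly. The usual remedy has two steps: replace averages by robust estimates, and prove that these are accurate uniformly over the candidate functions. The second step requires the class to be small in some metric. We show that for convex losses this step can be avoided.

Let $X,X_1,\dots,X_n$ be independent with a common distribution $P$ on a space $\mathcal X$. Let $\Theta\subset\mathbb R^d$ be nonempty, closed and convex, and consider a class $\mathcal F=\{f_\theta:\theta\in\Theta\}$ of real-valued losses. Throughout, $\theta\mapsto f_\theta(x)$ is **convex and lower semicontinuous** for every $x$. As is customary, we take the losses and all data-dependent choices to be measurable.

The *risk* is $R(\theta)=\mathbb Ef_\theta(X)$. Whenever we speak of the *excess risk*, we assume that there is a $\theta^*\in\Theta$ such that
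$$\mathcal E(\theta)=\mathbb E[f_\theta(X)-f_{\theta^*}(X)]\in[0,\infty)\qquad\text{for all }\theta\in\Theta .$$
For a confidence level $\delta\in(0,1/2)$, write
$$D=d+\log(1/\delta).$$
The letter $L$ denotes universal constants whose value may change between occurrences.

**Remark (Convex losses).** The model includes least squares, quantile, logistic and Poisson regression. It also includes stochastic programs in which $f_\theta(x)$ is the value of a second-stage optimization problem. Such a loss need not depend on $\theta$ through a linear form, and its Lipschitz constant may be enormous.

Suppose that $\operatorname{Var}f_\theta(X)\le v$ for all $\theta$. Brownlees, Joly and Lugosi [3] proved that, for large $n$, the minimizer of Catoni's estimate [7] has excess risk at most of order
$$\sqrt{\frac{v\log(1/\delta)}n}+\log\frac2\delta\left(\frac{\gamma_2(\mathcal F,L_2(P))}{\sqrt n}+\frac{\gamma_1(\mathcal F,L_\infty)}n\right),$$
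where $\gamma_1,\gamma_2$ are Talagrand's functionals. They asked for entropy bounds for the minimizer of the median-of-means estimate.

Later work gave bounds for this and related estimators in terms of Rademacher averages [18, 21], the VC dimension of classes defined by block averages [9], and discretization conditions [12]. Localized bounds were obtained through pairwise comparisons [8, 17, 19]. Bartl and Mendelson [1] reached Gaussian complexities, given information on the $L_2(P)$ metric.

Results specific to convex losses typically assume smoothness and strong convexity [14], or control of a Lipschitz or Hölder constant [6, 23, 26]. Methods that only query noisy function values lose powers of $d$ [2]. For *bounded* convex losses, known facts about Gibbs distributions [16, 30] combine to give the rate $\sqrt{d/n}$ in expectation.

This leaves open what is achievable under the variance assumption alone. Uniform estimation cannot settle the question. Feldman [10] exhibited bounded convex losses in the plane for which two parameters have the same loss at every sample point, although their risks differ by a constant. We show that the optimal rates, both global and local, are nevertheless attainable.

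**Remark (Earlier ideas).** By Helly's theorem, the solution of a random convex program is determined by few constraints and therefore generalizes. This is the basis of the scenario approach of Calafiore and Campi [4] and Campi and Garatti [5], and it is an instance of sample compression [11]. Lemma 8 below is a crude form of their bounds. Comparing candidates block by block comes from Lugosi and Mendelson [19] and Lecué and Lerasle [17]. Enumerating possible labels and then validating is used in [13]. We apply compression to sublevel sets of block averages. The main difficulties are that the correct levels are unknown and that the accuracy to which they can be guessed is also unknown.

Section 2 states the results and Section 3 proves the upper bounds. Section 4 treats regression and exp-concave losses. The negative results are proved in the Appendix.

## 2. Main results

All our estimators use disjoint blocks $B_1,B_2,\dots$ of $b$ observations and the block averages
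$$h_j(\theta)=\frac1b\sum_{i\in B_j}f_\theta(X_i).$$
We write $h$ for an independent copy of $h_1$. The first result concerns the ordinary median-of-means minimizer.

**Theorem 1.** *Let $\Theta$ be compact and $\sup_\theta\operatorname{Var}f_\theta(X)\le v$. Let $k=4\max\{d+1,\lceil\log(2/\delta)\rceil\}\le n$ and $b=\lfloor n/k\rfloor$. Let $M(\theta)$ be the $(k/2)$th smallest of $h_1(\theta),\dots,h_k(\theta)$, and let $\widehat\theta$ be a minimizer of $M$ of least Euclidean norm. Then, with probability at least $1-\delta$,*
$$\mathcal E(\widehat\theta)\le 26\sqrt{vk/n}.$$

Faster rates depend on the fluctuations of the excess loss near the optimum. For $p\ge1$ and $r>0$, define
$$\sigma_p(r)=\sup\big\{\|f_\theta(X)-f_{\theta^*}(X)-\mathcal E(\theta)\|_{L_p}:\ \mathcal E(\theta)\le r\big\}.$$
The supremum is outside the expectation, so $\sigma_p$ involves only one competitor at a time.

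In Section 3.4 we construct, for $n\ge LD$, an estimator $\widehat\theta_\tau$ that uses only the losses, $\delta$ and a tolerance $\tau>0$. Its block size depends only on $n,d,\delta$ and satisfies $n/(LD)\le b\le n/D$. The tolerance starts a dyadic search and may be taken arbitrarily small at no statistical cost. The following is our main result.

**Theorem 2.** *There is a universal constant $L$ such that the following holds for $n\ge LD$. If $r\ge10\tau$ and, for some $p\in(1,2]$,*
$$r\ \ge\ L\,\sigma_p(r)\left(\frac{d+\log(1/\delta)}{n}\right)^{1-1/p},\tag{1}$$
*then $\mathcal E(\widehat\theta_\tau)\le r$ with probability at least $1-\delta$.*

The estimator does not know $p$, $r$ or $\sigma_p$. Condition (1) is needed at one level $r$ only. Above that level, the excess loss need only be integrable. For example, the Bernstein condition
$$\operatorname{Var}(f_\theta(X)-f_{\theta^*}(X))\le B\,\mathcal E(\theta)^\kappa\quad\text{for all }\theta,\qquad 0\le\kappa\le1,\tag{2}$$
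gives the rate $(BD/n)^{1/(2-\kappa)}$ for every convex loss.

Theorem 2 follows from a statement with no moment assumptions. Define the *defeat probability* of $\theta$ at scale $\rho$ by
$$\beta(\theta,\rho)=\sup_{\theta'\in\Theta}\mathbb P\{h(\theta)>h(\theta')+\rho\}.$$
It is nonincreasing in $\rho$.

**Theorem 3.** *Let $n\ge LD$ and $\rho\ge\tau$. If $\beta(\theta^\circ,\rho)\le0.01$ for some $\theta^\circ\in\Theta$, then, with probability at least $1-\delta$,*
$$\beta(\widehat\theta_\tau,8\rho)\le0.35 .$$

The estimators above involve combinatorial searches. Under global variance conditions, convex programming suffices.

**Theorem 4.** *Let $\Theta$ be compact and $n\ge LD$.*

*(a) There is an estimator, obtained by solving at most $24/\delta$ convex programs exactly, such that $\mathcal E(\widehat\theta)\le L\sqrt{vD/n}$ with probability at least $1-\delta$ whenever $\sup_\theta\operatorname{Var}f_\theta(X)\le v$.*

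*(b) Given $\theta_0\in\Theta$, there is an estimator, obtained by solving at most $48\sqrt n/\delta$ convex programs exactly, such that under (2), with probability at least $1-\delta$,*
$$\mathcal E(\widehat\theta)\le L(BD/n)^{1/(2-\kappa)}+L(D/n)^2\mathcal E(\theta_0).$$

*Neither estimator uses $v$, $B$ or $\kappa$.*

The dependence on $d$ and $\delta$ cannot be improved, even for Gaussian data with covariance $vI$. For the losses $\langle\theta,x\rangle$ on the unit ball and $\|x-\theta\|^2$ on $\mathbb R^d$, Theorems 1 and 2 give the classical minimax rates $\sqrt{vD/n}$ and $vD/n$. Condition (1) also has a converse near every distribution.

**Proposition 5.** *Fix any class as above and any $P$. Let $\delta<1/16$, $n\ge\log(1/\delta)$ and*
$$0<r<\tfrac1{12}\,\sigma_1(r)\sqrt{\log(1/\delta)/n}.$$
*There are two distributions $P_\pm$ with $|dP_\pm/dP-1|\le\frac12\sqrt{\log(1/\delta)/n}$ such that every estimator has, under one of them, excess risk greater than $r$ with probability greater than $\delta$.*

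The estimator of [3] does not share these guarantees.

**Proposition 6.** *For every $n$ and $\alpha>0$, there are a compact convex $\Theta\subset\mathbb R^2$, continuous convex losses with values in $[0,1]$, and a distribution $P$ with the following property. With probability one, every minimizer of the empirical risk, and every minimizer of Catoni's estimate with parameter $\alpha$, has excess risk at least $1/10$.*

Our results do not cover nonconvex problems such as $k$-means. Complexity-based bounds can also be better for classes whose effective dimension is much smaller than $d$. The constants in Theorems 2 and 3 are large and have not been optimized.

## 3. Proofs

We use Helly's theorem in the following form: if a finite family of convex subsets of $\mathbb R^m$ has empty intersection, then so does a subfamily of at most $m+1$ sets.

We also use the inequality of von Bahr and Esseen [29]: for independent centered $W_i$ and $1\le p\le2$, one has $\mathbb E|\sum W_i|^p\le2\sum\mathbb E|W_i|^p$.

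### 3.1. Minimax points of block averages

In this subsection $\Theta$ is compact and $v(\theta)=\operatorname{Var}f_\theta(X)$ is finite. For nonempty $J\subset\{1,\dots,k\}$, let
$$t_J=\min_{\theta\in\Theta}\max_{j\in J}h_j(\theta).$$
The minimizers form a compact convex set. Let $\theta_J$ be its unique point of least norm.

**Lemma 7.** *Let $a>0$ and let $l\ge1$ be an integer. With probability at least $1-3^k(1+a^2)^{-l}$, every $J$ with $|J|\ge l+d+1$ satisfies*
$$R(\theta_J)\le t_J+a\sqrt{v(\theta_J)/b}.$$

*Proof.* Fix the data and $J$. The set
$$A=\{(\theta,t):\theta\in\Theta,\ t<t_J\}\ \cup\ \{(\theta,t_J):\theta\in\Theta,\ \|\theta\|<\|\theta_J\|\}$$
is nonempty and convex. It does not meet the intersection of the epigraphs of the $h_j$, $j\in J$, and these epigraphs all contain $(\theta_J,t_J)$. By Helly's theorem in $\mathbb R^{d+1}$, there is a nonempty $I\subset J$ with $|I|\le d+1$ such that $A$ does not meet the intersection of the epigraphs indexed by $I$. This means that $t_I=t_J$ and $\theta_I=\theta_J$.

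If the claimed inequality fails for some $J$, there are therefore disjoint sets $I,J'$ with $|J'|=l$ and
$$h_j(\theta_I)<R(\theta_I)-a\sqrt{v(\theta_I)/b}\qquad\text{for all }j\in J'.$$
For fixed $I,J'$, the point $\theta_I$ is independent of the blocks in $J'$. By Cantelli's inequality, this event has probability at most $(1+a^2)^{-l}$. There are at most $3^k$ pairs $(I,J')$. ∎

*Proof of Theorem 1.* The function $M=\min_{|J|=k/2}\max_{j\in J}h_j$ is lower semicontinuous, so $\widehat\theta$ exists. Let $J$ index the $k/2$ smallest of the values $h_j(\widehat\theta)$. Then $\max_{j\in J}h_j\ge M$, with equality at $\widehat\theta$. Hence $\widehat\theta$ minimizes $\max_{j\in J}h_j$, and every minimizer of this maximum minimizes $M$. It follows that $\widehat\theta=\theta_J$ and $t_J\le M(\theta^*)$.

Apply Lemma 7 with $a=15$ and $l=k/4$. Outside an event of probability at most $(81/226)^{k/4}\le e^{-k/4}$,
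$$R(\widehat\theta)\le M(\theta^*)+15\sqrt{v/b}.$$
By Cantelli's inequality,
$$\mathbb P\{M(\theta^*)>R(\theta^*)+3\sqrt{v/b}\}\le2^k10^{-k/2}\le e^{-k/4}.$$
Finally, $e^{-k/4}\le\delta/2$ and $b\ge n/(2k)$. ∎

### 3.2. Random convex sets

From now on $\varepsilon=1/100$. For a nonempty closed convex set $C$, let $\pi(C)$ be its point of least norm.

**Lemma 8.** *There is a universal $L_0\ge1$ with the following property. Let $C,C_1,\dots,C_l$ be i.i.d. random closed convex subsets of $\Theta$, with $l\ge L_0(d+\log(1/\eta))$. Put $p(\theta)=\mathbb P\{\theta\in C\}$ and $C_J=\Theta\cap\bigcap_{j\in J}C_j$. With probability at least $1-\eta$,*
$$p(\pi(C_J))\ge|J|/l-\varepsilon\qquad\text{whenever }C_J\ne\emptyset .$$

*Proof.* Let $z=\pi(C_J)$. Apply Helly's theorem to the sets $C_j$, $j\in J$, together with $\{\theta\in\Theta:\|\theta\|<\|z\|\}$. A subfamily with empty intersection must include the last set. Thus $z=\pi(C_I)$ for some $I\subset J$ with $|I|\le d$.

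Now fix $I$ and condition on $(C_i)_{i\in I}$. If $C_I\neq\emptyset$, the number of $j\notin I$ with $\pi(C_I)\in C_j$ is binomial. By Hoeffding's inequality, it exceeds $l\,p(\pi(C_I))+\varepsilon l/2$ with probability at most $e^{-\varepsilon^2l/2}$.

There are at most $(el/d)^d$ sets $I$. For $L_0$ large enough, $d\le\varepsilon l/2$ and $(el/d)^de^{-\varepsilon^2l/2}\le\eta$. Outside the exceptional events, $|J|\le d+lp(z)+\varepsilon l/2\le l(p(z)+\varepsilon)$. ∎

In Lemmas 9–11, $h,h_1,h_2,\dots$ are i.i.d. real-valued, convex, lower semicontinuous functions on $\Theta$ with an **arbitrary** law. We need this generality because Lemma 10 will be applied to an empirical law. The defeat probability under the empirical law of $h_1,\dots,h_l$ is
$$\widehat\beta(\theta,\rho)=\max_{\theta'\in\Theta}\frac1l\,\#\{j\le l:h_j(\theta)>h_j(\theta')+\rho\}.$$
It takes finitely many values, so its minimum over $\theta$ is attained.

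**Lemma 9.** *Fix $\theta$ and $\rho$. If $l\ge L_0(d+\log(1/\eta))$, then $\widehat\beta(\theta,\rho)\le\beta(\theta,\rho)+\varepsilon$ with probability at least $1-\eta$.*

*Proof.* For $u>0$, apply Lemma 8 to $C_j=\{\theta':h_j(\theta')\le h_j(\theta)-\rho-u\}$. Here $p\le\beta(\theta,\rho)$ everywhere. So the event that some point lies in more than $l(\beta(\theta,\rho)+\varepsilon)$ of these sets has probability at most $\eta$. As $u\downarrow0$, these events increase to $\{\widehat\beta(\theta,\rho)>\beta(\theta,\rho)+\varepsilon\}$. ∎

### 3.3. A list of candidates at a known scale

Set $\eta=\delta/7$ and $s=\lceil L_0(d+\log(1/\eta))\rceil$.

If we knew the values $h_j(\theta^\circ)$ at a good point $\theta^\circ$, we could apply Lemma 8 to the corresponding sublevel sets. A pilot estimate, even one with large risk, reveals most of these values to within $\rho$. After rounding, only three possibilities per block remain.

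Given $\rho>0$ and $h_1,\dots,h_s$, let $\widetilde\theta$ minimize $\widehat\beta(\cdot,\rho)$, with ties broken by a fixed rule. Write $[t]=\rho\lceil t/\rho\rceil$. Let $\mathcal L(\rho;h_1,\dots,h_s)$ be the list of points
$$\pi\Big(\big\{\theta\in\Theta:\ h_j(\theta)\le[h_j(\widetilde\theta)]+e_j\rho\ \text{ for all }j\le s\big\}\Big),\qquad e\in\{-1,0,1,\infty\}^s,$$
omitting empty sets. The list is nonempty and has at most $4^s$ elements.

**Lemma 10.** *Suppose that $\beta(\theta^\circ,\rho)\le\gamma$ for some $\theta^\circ$. With probability at least $1-2\eta$, the list $\mathcal L(\rho;h_1,\dots,h_s)$ contains a point $z$ with $\beta(z,2\rho)\le3\gamma+3\varepsilon$.*

*Proof.* By Lemma 9, with probability at least $1-\eta$,
$$\widehat\beta(\widetilde\theta,\rho)\le\widehat\beta(\theta^\circ,\rho)\le\gamma+\varepsilon.$$
Use each of these two points as a competitor of the other. This shows that
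$$J=\{j:|h_j(\widetilde\theta)-h_j(\theta^\circ)|\le\rho\}$$
has at least $(1-2\gamma-2\varepsilon)s$ elements.

The sets $C_j=\{\theta:h_j(\theta)\le[h_j(\theta^\circ)]\}$ are i.i.d. and contain $\theta^\circ$. For $j\in J$ we have $[h_j(\theta^\circ)]-[h_j(\widetilde\theta)]\in\{-\rho,0,\rho\}$. Hence $z=\pi(C_J)$ belongs to the list.

Lemma 8 holds for all $J$ simultaneously. Outside a further event of probability at most $\eta$, it gives, with the data fixed,
$$\mathbb P\{h(z)>h(\theta^\circ)+\rho\}\le1-p(z)\le2\gamma+3\varepsilon .$$
If $h(z)>h(\theta')+2\rho$, then $h(z)>h(\theta^\circ)+\rho$ or $h(\theta^\circ)>h(\theta')+\rho$. The latter event has probability at most $\gamma$ for every $\theta'$. ∎

### 3.4. Estimating the scale

A union bound over possible scales would make the sample size depend on $\tau$. We avoid it by showing that the sample is unlikely to suggest too small a scale. In this subsection $k=5s/\varepsilon^2$, so that
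$$4^se^{-\varepsilon^2k/2}\le e^{-s}\le\eta.\tag{3}$$

**Lemma 11.** *Suppose that $\beta(\theta,2\rho)>10\varepsilon$ for all $\theta\in\Theta$, and let $\widehat\beta$ be computed from $h_1,\dots,h_k$. Then*
$$\mathbb P\big\{\min_\theta\widehat\beta(\theta,\rho)\le2\varepsilon\big\}\le2\eta .$$

*Proof.* Call this event $A$. Let $i_1,\dots,i_s$ be independent uniform indices in $\{1,\dots,k\}$, independent of the data. Let $A'$ be the event that $\mathcal L(\rho;h_{i_1},\dots,h_{i_s})$ contains a point $z$ with $\widehat\beta(z,2\rho)\le9\varepsilon$.

Conditionally on the data, $h_{i_1},\dots,h_{i_s}$ are i.i.d. from a law whose defeat probability is $\widehat\beta$. On $A$, Lemma 10 applies to this law with $\gamma=2\varepsilon$. Therefore
$$\mathbb P(A')\ge(1-2\eta)\mathbb P(A)\ge\mathbb P(A)/2.$$

Now condition instead on the indices and on $h_{i_1},\dots,h_{i_s}$. This fixes the list and leaves at least $k-s$ independent copies of $h$. For each $z$ in the list, the hypothesis provides a $z'$ with $\mathbb P\{h(z)>h(z')+2\rho\}>10\varepsilon$.

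Among $k-s$ of the remaining functions, the expected number satisfying this inequality is at least $10\varepsilon(k-s)\ge9.5\varepsilon k$. If $\widehat\beta(z,2\rho)\le9\varepsilon$, the actual number is at most $9\varepsilon k$. By Hoeffding's inequality, this has probability at most $e^{-\varepsilon^2k/2}$. A union bound over the list and (3) give $\mathbb P(A')\le\eta$. ∎

We now define $\widehat\theta_\tau$. Form $2k+s$ blocks of size $b=\lfloor n/(2k+s)\rfloor$, and divide them into three groups of $k$, $s$ and $k$ blocks. Note that $D\le 2k+s\le LD$. Let $\widehat\beta_1$ and $\widehat\beta_3$ be computed from the first and third groups.

1. Let $\widehat\rho$ be the smallest element of the grid $\{\tau,2\tau,4\tau,\dots\}$ with $\min_\theta\widehat\beta_1(\theta,\widehat\rho)\le2\varepsilon$. If there is none, output $\pi(\Theta)$.
2. Use the second group to form the list $\mathcal L$ at scale $2\widehat\rho$.
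3. Output a point $\widehat\theta_\tau\in\mathcal L$ minimizing $\widehat\beta_3(\cdot,4\widehat\rho)$.

*Proof of Theorem 3.* There is a grid point in $[\rho,2\rho]$. By Lemma 9, applied at $\theta^\circ$ and this grid point, $\widehat\rho$ exists and is at most $2\rho$ with probability at least $1-\eta$.

Let $\rho_0$ be the smallest grid point for which some $\theta$ satisfies $\beta(\theta,2\rho_0)\le10\varepsilon$. It exists by hypothesis and is deterministic. If $\rho_0>\tau$, then Lemma 11 at scale $\rho_0/2$, together with monotonicity in the scale, gives $\mathbb P\{\widehat\rho<\rho_0\}\le2\eta$. If $\rho_0=\tau$, this probability is zero.

Condition on the first group and suppose that $\rho_0\le\widehat\rho\le2\rho$. Then some $\theta$ has $\beta(\theta,2\widehat\rho)\le10\varepsilon$. By Lemma 10, with probability at least $1-2\eta$, some $z\in\mathcal L$ has $\beta(z,4\widehat\rho)\le33\varepsilon$.

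Condition also on the second group. By Lemma 9, $\widehat\beta_3(z,4\widehat\rho)\le34\varepsilon$ with probability at least $1-\eta$.

For each $y\in\mathcal L$ with $\beta(y,4\widehat\rho)>35\varepsilon$, fix a competitor that witnesses this inequality. Hoeffding's inequality and (3) show that all such $y$ satisfy $\widehat\beta_3(y,4\widehat\rho)>34\varepsilon$, except with probability at most $4^se^{-2\varepsilon^2k}\le\eta$. None of them is then selected, so
$$\beta(\widehat\theta_\tau,8\rho)\le\beta(\widehat\theta_\tau,4\widehat\rho)\le35\varepsilon.$$
The exceptional probabilities sum to $7\eta=\delta$. ∎

### 3.5. From comparisons to the excess risk

*Proof of Theorem 2.* Put $\rho=r/10\ge\tau$. For a suitable $L$, condition (1) implies $\rho\ge200\,\sigma_p(r)b^{-(1-1/p)}$. By the inequalities of Markov and von Bahr–Esseen, every $\theta$ with $\mathcal E(\theta)\le r$ satisfies
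$$\mathbb P\{h(\theta)-h(\theta^*)\ge\mathcal E(\theta)-\rho\}\ge0.99.\tag{4}$$

Suppose next that $\mathcal E(\theta)>r$, and set $\theta_t=\theta^*+t(\theta-\theta^*)$. The function $g(t)=f_{\theta_t}(X)-f_{\theta^*}(X)$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. By convexity,
$$2g(1/2)-|g(1)|\le g(t)\le|g(1)|.$$
Dominated convergence shows that $t\mapsto\mathcal E(\theta_t)$ is continuous. Thus $\mathcal E(\theta_t)=r$ for some $t\in(0,1)$. By convexity and (4), with probability at least $0.99$,
$$h(\theta)-h(\theta^*)\ge\frac{h(\theta_t)-h(\theta^*)}t\ge9\rho.\tag{5}$$

Together, (4) and (5) give $\beta(\theta^*,\rho)\le0.01$. Moreover, (5) gives $\beta(\theta,8\rho)\ge0.99$ whenever $\mathcal E(\theta)>r$. The result follows from Theorem 3. ∎

**Remark (Curved parameter spaces).** The only geometric facts used in Sections 3.2–3.5 are Helly's theorem, convexity of balls, and existence and uniqueness of nearest points in closed convex sets. All hold on a $d$-dimensional Hadamard manifold; see [15] for the first. Theorems 2 and 3 therefore hold there for geodesically convex losses, with constants independent of the curvature.

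### 3.6. Estimators based on convex programming

*Proof of Theorem 4.* (a) Let $G$ be the smallest even integer with $2^G\ge2/\delta$, so that $2^G\le8/\delta$. Let $k$ be the smallest multiple of $8G$ with $k\ge8(d+1)$. Then $k\le LD$. Put $b=\lfloor n/k\rfloor$ and divide the $k$ blocks into $G$ equal groups.

For each union $S$ of $G/2$ groups, minimize the convex function
$$H_S(\theta)=\text{the average of the $k/4$ largest values among }h_j(\theta),\ j\in S .$$
Let $J(S)$ index the other $k/4$ blocks of $S$ at the minimizer. Then $t_{J(S)}\le\min H_S$. Output $\widehat\theta=\theta_{J(S)}$ for an $S$ with the smallest $t_{J(S)}$. This takes three convex programs for each $S$.

Let $w=\sqrt{v(\theta^*)/b}$ and $\xi_j=(h_j(\theta^*)-R(\theta^*))_+$, so that $\mathbb E\xi_j\le w/2$. Call a group bad if the average of its $\xi_j$ exceeds $8w$. This has probability at most $1/16$. The probability of at least $G/2$ bad groups is thus at most $2^G16^{-G/2}\le\delta/2$. Otherwise some $S$ contains no bad group, and for this $S$ we have $H_S(\theta^*)\le R(\theta^*)+16w$.

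Apply Lemma 7 with $a=115$ and $l=k/8$. Its exceptional probability is at most $2^{-k/8}\le2^{-G}\le\delta/2$. Hence, with probability at least $1-\delta$,
$$\mathcal E(\widehat\theta)\le115\sqrt{v(\widehat\theta)/b}+16\sqrt{v(\theta^*)/b}.\tag{6}$$
This proves (a).

(b) We use the standard device of restarting. Given $\theta'\in\Theta$, run the estimator of (a) on the losses $f_\theta-f_{\theta'}$, which have the same excess risk. By (2), their standard deviations are at most $\sqrt B(\mathcal E(\theta)^{\kappa/2}+\mathcal E(\theta')^{\kappa/2})$.

Put $r=(BD/n)^{1/(2-\kappa)}$. For all $x\ge0$ we have $\sqrt{BD/n}\,x^{\kappa/2}\le r+\sqrt{rx}$. Therefore (6) and the arithmetic–geometric mean inequality give
$$\mathcal E(\widehat\theta)\le\mathcal E(\theta')/16+Lr\tag{7}$$
with probability at least $1-\delta$, provided $n\ge L_1D$ for a universal $L_1\ge1$.

Let $T$ be the largest integer with $2\cdot4^TL_1D\le n$. Starting from $\theta_0$, perform this step for $i=T,T-1,\dots,1$. At step $i$, take the previous output as $\theta'$, use $n_i=\lfloor n2^{-i}\rfloor$ fresh observations, and use confidence level $\delta2^{-i}$.

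The corresponding value $D_i$ of $D$ satisfies $D_i/n_i\le2\cdot4^iD/n$. Thus (7) applies with $r$ replaced by $2\cdot4^ir$. With probability at least $1-\delta$, the final excess risk is at most
$$16^{-T}\mathcal E(\theta_0)+2Lr\sum_{i\ge1}4^i16^{1-i}.$$
Finally, $4^{-T}\le8L_1D/n$, and the number of programs is at most $48\cdot2^T/\delta\le48\sqrt n/\delta$. ∎

## 4. Applications

### 4.1. $L_2$ regression with arbitrary design

Let $X=(Z,Y)\in\mathbb R^d\times\mathbb R$, where
$$Y=\langle\theta^*,Z\rangle+\xi,\qquad\mathbb E[\xi\mid Z]=0,\qquad\mathbb E[|\xi|^p\mid Z]\le\nu^p,$$
and $p\in(1,2]$ and $\nu>0$ are unknown. Nothing is assumed about $Z$. Take $\Theta=\mathbb R^d$ and $f_\theta(z,y)=(y-\langle\theta,z\rangle)^2$. The risk may be infinite for every $\theta$, but Theorem 3 still applies. Put $r_n=\nu(D/n)^{1-1/p}$.

**Corollary 12.** *Let $n\ge LD$ and $\tau\le r_n^2$. With probability at least $1-\delta$,*
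$$\mathbb E_Z\min\{\langle\widehat\theta_\tau-\theta^*,Z\rangle^2,\ \nu^2\}\le Lr_n^2 .$$
*Suppose in addition that $\mathbb E\langle t,Z\rangle^4\le K(\mathbb E\langle t,Z\rangle^2)^2<\infty$ for all $t$, and that $n\ge LKD$. Then, on the same event,*
$$\mathbb E_Z\langle\widehat\theta_\tau-\theta^*,Z\rangle^2\le Lr_n^2.$$

*Proof.* Let $a=200\nu b^{-(1-1/p)}$, so that $r_n\le a\le Lr_n$. Fix $\theta$. For one block, put $u_i=\langle\theta-\theta^*,Z_i\rangle$ and $U=(b^{-1}\sum u_i^2)^{1/2}$. By the inequalities of von Bahr–Esseen and Jensen,
$$\mathbb E\Big[\Big|\frac1b\sum_i\xi_iu_i\Big|^p\ \Big|\ Z_1,\dots,Z_b\Big]\le2\nu^pb^{1-p}U^p .$$
Hence, with probability at least $0.99$,
$$h(\theta)-h(\theta^*)=U^2-\frac2b\sum_i\xi_iu_i\ \ge\ U^2-2aU\ \ge\ -a^2 .$$
Thus $\beta(\theta^*,a^2)\le0.01$. By Theorem 3, it suffices to prove the bounds for every fixed $\theta$ with $\beta(\theta,8a^2)\le0.35$. For such a $\theta$, we have $U^2-2aU\le8a^2$ with probability at least $0.64$. That is,
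$$\mathbb P\{U\le4a\}\ge0.64.\tag{8}$$

Let $T^2=16a^2b\ge\nu^2$ and $W_i=\min\{u_i^2/T^2,1\}$. On the event in (8), $\sum W_i\le1$. Since $e^{-w}\le1-w/2$ on $[0,1]$,
$$0.64/e\le\mathbb Ee^{-\sum W_i}\le e^{-b\,\mathbb EW_1/2}.$$
So $\mathbb EW_1\le3/b$, which means that $\mathbb E\min\{u_1^2,T^2\}\le48a^2$. This proves the first claim.

For the second, we may assume $b\ge8K$. Chebyshev's inequality gives $U^2\ge\mathbb Eu_1^2/2$ with probability at least $1/2$. This event meets the event in (8), so $\mathbb Eu_1^2\le32a^2$. ∎

If $\mathbb E[|Y|^p\mid Z]\le M^p$, we may take $\nu=2M$. The predictor $\langle\widehat\theta_\tau,\cdot\rangle$, clipped to $[-M,M]$, is then within $LM(D/n)^{1-1/p}$ of the regression function in $L_2$.

In this model, Tajdini, Lee, Scarlett and Jamieson [27, Corollary 2] obtain the same bound with $d\log(n/d)$ in place of $d$, and leave its optimality open. Their logarithm comes from [22], which also covers misspecified models; we do not. Under the fourth-moment condition, [27, Corollary 1] requires $n$ at least of order $K^3D\log(D/\delta)$, whereas order $KD$ suffices here.

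### 4.2. Exp-concave losses

Suppose that $\theta\mapsto e^{-\mu f_\theta(x)}$ is concave for all $x$, for some $\mu>0$. For bounded Lipschitz losses, Mehta [20] proved a bound of order $(d\log n+\log(1/\delta))/n$. Puchkin and Zhivotovskiy [24] obtained $D/n$ under an additional geometric assumption, and left open whether the logarithm can be removed in general.

These two bounds concern empirical risk minimization. With our estimator, the logarithm disappears, no Lipschitz condition is needed, and the losses may have heavy tails.

**Corollary 13.** *Suppose also that $\sup_\theta\|f_\theta(X)-f_{\theta^*}(X)\|_{L_q}\le M$ for some $q\in[2,\infty]$. If $n\ge LD$ and $\tau\le D/(\mu n)$, then, with probability at least $1-\delta$,*
$$\mathcal E(\widehat\theta_\tau)\le L\left(\frac D{\mu n}+M\Big(\frac Dn\Big)^{1-1/q}\right).$$

*Proof.* Let $\Delta$ and $\Delta'$ be the excess losses of $\theta$ and of $(\theta+\theta^*)/2$. Exp-concavity gives
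$$\mu\Delta'\le\mu\Delta/2-\log\cosh(\mu\Delta/2).$$
We have $\mathbb E\Delta'\ge0$. Also $\log\cosh y\ge y^2/(2+2|y|)$, by integrating $\tanh y\ge y/(1+y)$ for $y\ge0$. Therefore
$$\mathbb E\frac{\Delta^2}{2+\mu|\Delta|}\le\frac{2\,\mathcal E(\theta)}\mu .$$
Put $T=M(n/D)^{1/q}$ and split $\mathbb E\Delta^2$ according to whether $|\Delta|\le T$. This gives
$$\sigma_2(r)^2\le(4/\mu+2T)\,r+T^2D/n .$$
Condition (1) thus holds with $p=2$ when $r$ is a sufficiently large universal multiple of $(1/\mu+T)D/n$. Apply Theorem 2. ∎

For $q=\infty$, the same computation verifies (2) with $\kappa=1$ and $B=4/\mu+2M$. If $\Theta$ is compact, Theorem 4(b) then attains the rate $(1/\mu+M)D/n$ by convex programming.

## Appendix

### A.1. Proof of Proposition 5

Let $t=\frac14\sqrt{\log(1/\delta)/n}\le\frac14$. By assumption, there is a $\theta_1$ such that $\Delta=f_{\theta_1}-f_{\theta^*}$ satisfies $\mathbb E\Delta\le r$ and $t\,\mathbb E|\Delta-\mathbb E\Delta|>3r$. Put
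$$S=\operatorname{sign}(\Delta-\mathbb E\Delta),\qquad dP_\pm=(1\pm t(S-\mathbb ES))\,dP.$$
Then $\mathbb E_-\Delta=\mathbb E\Delta-t\,\mathbb E|\Delta-\mathbb E\Delta|<-2r$.

The excess risks of any $\theta$ under $P_+$ and $P_-$ sum to at least
$$\mathbb E_+(f_\theta-f_{\theta^*})+\mathbb E_-(f_\theta-f_{\theta_1})=2\mathcal E(\theta)-\mathbb E_-\Delta>2r .$$
So no $\theta$ has excess risk at most $r$ under both distributions.

Moreover, $\mathrm{KL}(P_+,P_-)\le\chi^2(P_+,P_-)\le8t^2$. By the Bretagnolle–Huber inequality (see [28, Chapter 2]), any test between $P_+^n$ and $P_-^n$ errs, under one of them, with probability at least
$$\tfrac14e^{-n\,\mathrm{KL}(P_+,P_-)}\ge\sqrt\delta/4>\delta.\qquad∎$$

### A.2. Proof of Proposition 6

Catoni's estimate for numbers $y_1,\dots,y_n$ is the root $\widehat\mu$ of $\sum_i\phi(\alpha(y_i-\widehat\mu))=0$, where $\phi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. It is nondecreasing in each $y_i$ and lies between their minimum and maximum. Since $0\le1-\phi'(x)\le x^2/2$, we have $|\phi(x)-x|\le|x|^3/6$. Consequently,
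$$\Big|\widehat\mu-\frac1n\sum_iy_i\Big|\le\frac43\alpha^2\lambda^3\qquad\text{if all }y_i\in[0,2\lambda].\tag{9}$$
The sample mean is also monotone and satisfies (9), so the argument below covers both estimates.

We combine Feldman's construction [10] with an affine term that encodes the sample; a related encoding appears in [25]. Let $P$ be uniform on $2n$ points of $(0,1)$ that are linearly independent over $\mathbb Q$. Let $A$ be the finite set of possible sample means. Each $a\in A$ determines the set $S(a)$ of observed points, and $P(S(a))\le1/2$. Let $2\gamma$ be the smallest distance between distinct points of $A\cup\{0\}$.

Take $\Theta=\{(u,w):0\le u\le1,\ u^2\le w\le1\}$. For $a\in[0,1]$, define the affine function
$$g_a(u,w)=w-2au+a^2=(w-u^2)+(u-a)^2\in[0,2].$$
The functions $\psi_a=(1-g_a/\gamma^2)_+$, $a\in A$, are convex with values in $[0,1]$. At most one is nonzero at any point, and all vanish at the origin. Choose $0<\lambda\le1/40$ with $3\alpha^2\lambda^2\le\gamma^2/2$, and set
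$$f_\theta(x)=\lambda g_x(\theta)+\frac12\sum_{a\in A:\ x\notin S(a)}\psi_a(\theta).$$

Suppose that the sample mean is $a$. Then $n^{-1}\sum_ig_{X_i}=g_a+c$ for a constant $c$. At the point $(a,a^2)$, the function $g_a$ vanishes, and so does the second term of every observed loss. Elsewhere that term is nonnegative. By monotonicity and (9), any minimizer $\widehat\theta$ satisfies
$$\lambda(g_a(\widehat\theta)+c)-\tfrac43\alpha^2\lambda^3\le\lambda c+\tfrac43\alpha^2\lambda^3 .$$
Thus $g_a(\widehat\theta)\le\gamma^2/2$ and $\psi_a(\widehat\theta)\ge1/2$. It follows that $R(\widehat\theta)\ge1/8$, whereas $R(0,0)\le\lambda\le1/40$. ∎

With $\lambda=0$, the points $(a,a^2)$ and $(0,0)$ both have zero loss on the whole sample, but their risks differ by at least $1/4$. So Theorem 1 would be false without a tie-breaking rule.
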